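# The Rollout Complexity of Augmented Policy Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Local Bayesian Optimization estimates a policy gradient by rolling out deterministic policies around a central one. For a linear policy with $m$ state and $d$ action coordinates, each return reveals one of the $md$ coordinates of the gradient. Augmented Bayesian Search tries to do better by training a critic on the trajectories. We determine how much any use of the trajectories can gain. In smooth deterministic MDPs with a long enough horizon, the minimax relative squared error after $k$ rollouts is exactly
$$\Big(1-\frac{\max\{k,\;m(k-m)\}}{md}\Big)_+ .$$
Trajectories are thus worth no more than returns for the first $m+1$ rollouts, and they determine the gradient after $m+d$. The advantage mean function attains this curve with nonadaptive deterministic policies, and neither adaptivity, action noise nor knowledge of the dynamics improves it. We also give a critic score that certifies the gradient from $O(m+d)$ rollouts, and matching bounds of order $(m+d)/\epsilon^2$ for finding an $\epsilon$-stationary policy in high dimension.

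## 1 Introduction

Exploring with deterministic policies is attractive on physical systems, where action noise can cause damage. Local Bayesian Optimization (BO) explores in this way (Müller et al., 2021; Nguyen et al., 2022). It rolls out several **acquisition** policies near a **central** policy and infers a gradient from their returns. The number of rollouts it needs grows with the number of parameters.

Kallel et al. (2024) point out that this discards the transitions. Their method, Augmented Bayesian Search (ABS), trains a critic on the transitions and inserts it into the prior through an *advantage mean function*. They report gains over black-box BO with far fewer acquisition points than parameters. This raises a question: how much of the gradient do $k$ acquisition trajectories contain?

In this paper, we answer the question for smooth deterministic MDPs. Our main contribution is the exact minimax error for every $k$. The first $m$ rollouts are spent on separating the effect of the current action from that of the state. Each further rollout then yields the whole gradient for one actuator. This gradual gain requires perturbing few actuators at a time. With isotropic perturbations, there is no worst-case gain until $k=m+d$.

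We then study how to evaluate a critic. The validation score of ABS sums temporal-difference (TD) errors along a trajectory before squaring them, and needs $md$ rollouts to detect every gradient error. Squaring before summing reduces this number to $m+d$. Finally, we derive the rollout complexity of the whole policy search.

## 2 Preliminaries

### 2.1 Reinforcement learning

An MDP has states in $\mathbb R^m$, actions in $\mathbb R^d$, a fixed initial state $s_0$, dynamics $s_{t+1}=f(s_t,a_t)$, a reward $r$, a horizon $H$ and a discount $\gamma\in(0,1]$. It is **$L$-regular** if $f$ and $r$ are $C^2$ and $L$ bounds $\|s_0\|$, their values and first derivatives at the origin, and their second derivatives everywhere.

Unless stated otherwise, policies are linear: $\pi_x(s)=xs$, where $x\in\mathbb R^{d\times m}$ has $p=md$ entries and carries the Frobenius norm. The trajectory of $\pi_x$ is $(s_t^x,a_t^x)_t$, and its return is $J(x)=\sum_{t<H}\gamma^t r(s_t^x,a_t^x)$. We write $P_S$ for the orthogonal projection on a subspace $S$, and $c,C$ for positive absolute constants.

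### 2.2 Advantage mean function

Fix a central point $\theta$. A critic is a sequence of $C^2$ functions $\widehat Q_t$ with $\widehat Q_H=0$. Put $\widehat V_t(s)=\widehat Q_t(s,\pi_\theta(s))$ and $\widehat A_t=\widehat Q_t-\widehat V_t$. The mean function and the validation predictor of Kallel et al. are
$$\widehat m(x)=J(\theta)+\sum_t\gamma^t\widehat A_t\big(s_t^\theta,\pi_x(s_t^\theta)\big),\qquad \widetilde m(x)=J(\theta)+\sum_t\gamma^t\widehat A_t(s_t^x,a_t^x).$$
The prior gradient of ABS is $\nabla\widehat m(\theta)$. Its validation score $\widetilde R^2$ is the coefficient of determination of $\widetilde m$ on the observed returns.

### 2.3 Minimax risk

A **learner** knows $m,d,H,\gamma,L,\theta$ and sees the central trajectory. It runs $k$ more episodes, observes all states and rewards, and outputs $\widehat g$. It may choose each action by any randomized rule that depends on everything seen so far. We define
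$$\mathcal R_k(H,L)=\inf_{\text{learner}}\ \sup_{\text{MDP}}\ \frac{\mathbb E\|\widehat g-\nabla J(\theta)\|^2}{\|\nabla J(\theta)\|^2},\qquad \mathcal R_k(H)=\sup_L\mathcal R_k(H,L),$$
where the MDP is $L$-regular with $\|\nabla J(\theta)\|\ge 1/L$. Finite differences of returns along $k\le p$ random coordinates achieve $1-k/p$. This is the black-box baseline.

## 3 What Trajectories Reveal About the Gradient

### 3.1 The exact risk

Let $N(k)=\min\{p,\max\{k,m(k-m)\}\}$ and $H_0=\lceil Cm^3d\log(2p)\rceil$.

**Theorem 3.1.** *The following hold for all $m,d,k,\gamma,\theta$.*

1. *For all $H$ and $L$, we have $\mathcal R_k(H,L)\le 1-N(k)/p$. Nonadaptive rollouts of linear policies suffice.*
2. *If $H\ge H_0$, then*
$$\mathcal R_k(H)=1-N(k)/p .$$
*More precisely, $\mathcal R_k(H,L)\ge 1-N(k)/p-\zeta$ once $L\ge\gamma^{-H_0}\operatorname{poly}(p,\|\theta\|,1/\zeta)$. This holds even if the learner is told $f$.*
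3. *If $H\ge m$, then $\mathcal R_k(H)\ge 1-N(k+1)/p$, and $\mathcal R_k(H)=1-k/p$ for $k\le m$.*

Part 3 shows that the curve is correct to within one rollout as soon as the horizon allows the central states to span $\mathbb R^m$. All proofs are in the Appendix.

For the upper bound, we perturb only $k-m$ rows of $\theta$. To first order, the state-action pairs at each time then vary in a space of dimension $k$, which $k$ rollouts cover.

For the lower bound, the MDP stores linear summaries of past actions in its state. It pays large rewards that depend on these summaries and cancel in the return. The learner can then infer the derivative along a direction $\Delta$ only if, at every rewarded step, the response to $\Delta$ is close to a combination of observed responses. We choose the summaries so that at most $N(k)$ dimensions have this property.

### 3.2 Isotropic acquisition

**Corollary 3.2.** *Let $H\ge H_0$. Restrict the learner to acquisition points $\theta+h\Delta_i$, where the $\Delta_i$ are independent standard Gaussian matrices and $h\in(0,1]$ is chosen in advance. Then $\mathcal R_k(H)$ becomes $1-k/p$ for $k<m+d$, and $0$ for $k\ge m+d$.*

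For the dimensions of the Ant task ($m=27$, $d=8$), the fraction of the squared gradient that can be recovered in the worst case is as follows.

| Rollouts $k$ | 28 | 31 | 34 | 35 |
|---|---|---|---|---|
| Black-box baseline | 13% | 14% | 16% | 16% |
| Trajectories, isotropic points | 13% | 14% | 16% | 100% |
| Trajectories, optimal points | 13% | 50% | 87.5% | 100% |

## 4 Critics: Evaluation & Fitting

### 4.1 Evaluating a critic

Define the TD errors along the rollout of $x$ by
$$\delta_t(x)=r(s_t^x,a_t^x)+\gamma\widehat V_{t+1}(s_{t+1}^x)-\widehat Q_t(s_t^x,a_t^x).$$
Telescoping gives $\sum_t\gamma^t\delta_t(x)=J(x)-\widehat V_0(s_0)-\sum_t\gamma^t\widehat A_t(s^x_t,a^x_t)$. Hence
$$J(x)-\widetilde m(x)=\sum_t\gamma^t\big(\delta_t(x)-\delta_t(\theta)\big).\tag{1}$$
The score $\widetilde R^2$ therefore keeps one number per rollout, in which errors at different times can cancel.

**Proposition 4.1.** *Take any MDP whose central states span $\mathbb R^m$, and any $k<md$ acquisition points. There are critics for which $\widetilde m$ equals $J$ at all these points while $\|\nabla\widehat m(\theta)-\nabla J(\theta)\|$ is arbitrarily large.*

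For acquisition points $x_i=\theta+h\Delta_i$, we use instead the score
$$\mathcal E=\sum_t\gamma^t\Bigg(\frac1k\sum_{i=1}^k\Big(\frac{\delta_t(x_i)-\delta_t(\theta)}{h}\Big)^2\Bigg)^{1/2}.$$
Let $Z_t$ be the Jacobian of $x\mapsto(s_t^x,a_t^x)$ at $\theta$. Let $\Lambda=\sum_t\gamma^t\sup\|\nabla^2\delta_t\|$, with the supremum taken over the segments $[\theta,x_i]$.

**Theorem 4.2.** *Let $\pi_x(s)$ be any policy class that is $C^2$ in $(x,s)$. Let $S$ be a subspace of parameters and $n=\max_t\dim Z_tS\le m+d$. Draw $k\ge n$ independent standard Gaussian directions $\Delta_i$ in $S$. There is a random $\kappa<\infty$ such that, simultaneously for all critics and all $h>0$,*
$$\big\|P_S\big(\nabla\widehat m(\theta)-\nabla J(\theta)\big)\big\|\le\kappa\Big(\mathcal E+\frac h2\,\Lambda\max_i\|\Delta_i\|^2\Big).\tag{2}$$
*As $u\to\infty$, $\mathbb P(\kappa>u)\to0$ uniformly over MDPs of horizon $H$ and over $\theta$. If $k\ge 8n+16\log(H/\zeta)$, then $\kappa\le2$ with probability at least $1-\zeta$.*

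No controllability assumption is needed. Because (2) holds for all critics at once, the same rollouts can serve for training and evaluation. If each TD error is measured only to within $\nu$, the score changes by at most $(2\nu/h)\sum_t\gamma^t$.

### 4.2 Fitting a critic

Let $\bar q$ bound the gradients of the true action-value functions $Q_t$ along the central trajectory. One such bound serves all $L$-regular MDPs of horizon $H$ and all $\theta$ in a bounded set.

**Corollary 4.3.** *In the setting of Theorem 4.2, minimize $\mathcal E$ over the critics $\widehat Q_t(s,a)=q_t\cdot(s,a)$ with $\|q_t\|\le\bar q$. This is a convex program. As $h\to0$, $P_S\nabla\widehat m(\theta)$ converges to $P_S\nabla J(\theta)$ in probability, uniformly over these MDPs and central points.*

## 5 Complexity of Policy Search

Let $T_*=\beta D/\epsilon^2\ge1$, and let $\mathcal B$ be a closed ball around $0$ of radius at least $5D/\epsilon$. Consider the $L$-regular MDPs for which $\nabla J$ is $\beta$-Lipschitz on $\mathcal B$ and $\sup_{\mathcal B}J-J(0)\le D$. The task is to output $x\in\mathcal B$ with $\|\nabla J(x)\|\le\epsilon$, with probability at least $2/3$.

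**Theorem 5.1.**

1. *For all $H$ and $L$ and every $C^2$ policy class, $(m+d+1)(8T_*+1)$ rollouts of deterministic policies from the class suffice.*
2. *For linear policies, suppose that $H\ge md$, $C\le T_*\le\min\{m,d\}$ and $L$ is large enough. Then every learner needs at least $c(m+d)T_*$ episodes.*

## 6 Related Work

In **local Bayesian Optimization**, Wu et al. (2023) obtain an $O(p/\epsilon^2)$ rate from noiseless returns, using $p+1$ evaluations per gradient. Xia and Yuan (2026) prove that this order is necessary for function-value methods in high dimension. Theorem 5.1 shows that with trajectories the factor $p$ becomes $m+d$, and that it cannot be reduced further. Vemula et al. (2019) compare upper bounds for exploration in parameter space and in action space. Bastani (2020) and Ziemann et al. (2022) prove lower bounds for gradient estimation that are driven by noise, whereas ours hold with exact observations.

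In **trajectory optimization**, it is familiar that about $m+d$ perturbations determine a local linear model, as in model-free iLQR (Wang et al., 2020). Pfrommer et al. (2023) analyze such models under measurement noise, and a similar count underlies Jacobian compression (Newsam and Ramsdell, 1983). Our upper bounds build on this idea. To our knowledge, the risk below $m+d$ rollouts had not been determined.

For the **deterministic policy gradient**, Saleh et al. (2022) recover the exact gradient from $Hd$ action perturbations. D'Oro and Jaśkowski (2020) train critics on derivatives of the TD error, computed through a learned model. Our score is a model-free relative of their loss.

Our **proofs** borrow three devices. Lemma A.2(a) is a well-conditioned version of the rank condensers of Gabizon and Raz (2008). The rewards in Section A.6 are potential-based shaping (Ng et al., 1999). The chain in Section A.7 adapts that of Carmon et al. (2020), and it hides one direction per stage as Xia and Yuan do.

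## 7 Conclusion and Discussion

We have computed how much of a linear policy's gradient $k$ trajectories determine, and shown that an advantage mean function extracts all of it. The results suggest two changes to ABS: score critics by their TD errors at each step, and perturb few actuators when the budget lies between $m$ and $m+d$. We have not tested these changes experimentally.

The analysis is worst-case and assumes deterministic dynamics with a repeatable initial state. For $m\le H<H_0$, the risk is determined only to within one rollout. The lower bound for policy search covers $T_*\le\min\{m,d\}$. Higher accuracies and process noise remain open.

## A Proofs

We use two standard facts.

- A $k\times n$ standard Gaussian matrix with $k\ge n$ satisfies each of $\sigma_{\min}\ge\sqrt k-\sqrt n-u$ and $\sigma_{\max}\le\sqrt k+\sqrt n+u$ with probability at least $1-e^{-u^2/2}$ (Davidson and Szarek, 2001).
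- If a Gaussian vector is observed through adaptively chosen linear measurements, its posterior is the prior conditioned on the realized equations. In particular, adaptively chosen orthonormal measurements of a standard Gaussian vector are independent standard Gaussians.

### A.1 Proofs for Section 4

**Proof of Proposition 4.1.** Take $\widehat Q_t(s,a)=Q_t(s,a)+(a-\theta s)^\top Ws$ with $W\in\mathbb R^{d\times m}$. For $W=0$, (1) gives $\widetilde m=J$. Hence, for general $W$,
$$\widetilde m(x)-J(x)=\sum_t\gamma^t\big((x-\theta)s_t^x\big)^\top Ws_t^x .$$
This is linear in $W$, so some $W\neq0$ makes it vanish at all $k<md$ points. The gradient error is $W\sum_t\gamma^ts_t^\theta(s_t^\theta)^\top$, which is nonzero. Scaling $W$ completes the proof. ∎

**Proof of Theorem 4.2.**

**Step 1: The gradient error.** At $x=\theta$, the function $\widehat A_t(s,\pi_x(s))$ vanishes for all $s$, so its $s$-derivative vanishes too. Thus $\nabla\widetilde m(\theta)=\nabla\widehat m(\theta)$, and (1) gives
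$$P_S\big(\nabla J(\theta)-\nabla\widehat m(\theta)\big)=\sum_t\gamma^tv_t,\qquad v_t=P_S\nabla\delta_t(\theta).$$
Since $s_{t+1}=f(s_t,a_t)$, the error $\delta_t(x)$ depends on $x$ only through $(s_t^x,a_t^x)$. Hence $v_t$ lies in $U_t=\operatorname{range}(P_SZ_t^\top)$. This space has dimension at most $n$ and does not depend on the critic.

**Step 2: Embedding $U_t$.** Let $\Omega_t$ be the map $v\mapsto(\langle v,\Delta_i\rangle)_{i\le k}$ on $U_t$. It is a standard Gaussian matrix with at most $n$ columns. Put $\kappa=\max_t\sqrt k/\sigma_{\min}(\Omega_t)$, ignoring times with $U_t=0$. Then
$$\|v_t\|\le\kappa\Big(\frac1k\sum_i\langle v_t,\Delta_i\rangle^2\Big)^{1/2}.$$
By Taylor's theorem, $\langle v_t,\Delta_i\rangle$ differs from $(\delta_t(x_i)-\delta_t(\theta))/h$ by at most $\frac h2\|\Delta_i\|^2\sup\|\nabla^2\delta_t\|$. Summing over $t$ proves (2).

**Step 3: Bounding $\kappa$.** We have $\mathbb P(\kappa>u)\le H\,\mathbb P(\sigma_{\min}(\Omega)<\sqrt k/u)$ for a $k\times n$ Gaussian matrix $\Omega$. This tends to $0$ as $u\to\infty$. If $k\ge8n+16\log(H/\zeta)$, then $\sqrt k/2\ge\sqrt n+\sqrt{2\log(H/\zeta)}$, which gives the last claim. ∎

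**Proof of Corollary 4.3.** Each $\delta_t(x)$ is affine in $(q_t)_t$, so $\mathcal E$ is convex. When $h\max_i\|\Delta_i\|\le1$, all trajectories involved stay in a fixed bounded set. Hence $\Lambda\le\bar\Lambda$ for a constant that is uniform over MDPs and feasible critics.

The gradient $\nabla\delta_t(\theta)$ depends on the critic only through its gradients on the central trajectory. The true critic has $\delta_t\equiv0$. So the feasible choice $q_t=\nabla Q_t(s_t^\theta,a_t^\theta)$ has $\nabla\delta_t(\theta)=0$, and its score is at most $\frac h2\bar\Lambda\max_i\|\Delta_i\|^2$. By (2), the minimizer has error at most $\kappa h\bar\Lambda\max_i\|\Delta_i\|^2$, which tends to $0$ uniformly in probability. ∎

### A.2 Proof of Theorem 3.1, part 1

We choose a random coordinate subspace $S$ of dimension $N(k)$ in one of two ways.

- Choose $\min\{k,p\}$ entries uniformly at random. Then $\dim Z_tS\le k$.
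- If $k>m$, choose $\min\{k-m,d\}$ rows uniformly at random. Writing $\dot s_t$ for the derivative of the state along $\Delta$, we have $Z_t\Delta=(\dot s_t,\ \theta\dot s_t+\Delta s_t^\theta)$. The vector $\Delta s_t^\theta$ is supported on the chosen rows, so $\dim Z_tS\le m+(k-m)=k$.

Write $g=\nabla J(\theta)$. Let $\widehat g\in S$ be the estimate of Corollary 4.3, clipped to a centered ball that contains every possible $g$. Then $\mathbb E\|\widehat g-P_Sg\|^2\to0$ uniformly as $h\to0$. Each entry belongs to $S$ with probability $N(k)/p$, so
$$\mathbb E\|\widehat g-g\|^2=\mathbb E\|\widehat g-P_Sg\|^2+\big(1-N(k)/p\big)\|g\|^2 .$$
Dividing by $\|g\|^2\ge L^{-2}$ proves the claim. ∎

### A.3 Tools for the lower bounds

**Programs.** A *program* of length $n\le H$ consists of column indices $j_t\in\{1,\dots,m\}$ and smooth maps $F_t:\mathbb R^{m+d}\to\mathbb R^m$ and $R_t:\mathbb R^{m+d}\to\mathbb R$, for $0\le t<n$. Its *ideal run* on $\Delta=x-\theta$ starts with memory $y_0=0$. At step $t$ it reads $\alpha_t=\Delta e_{j_t}$, earns $R_t(y_t,\alpha_t)$ and sets $y_{t+1}=F_t(y_t,\alpha_t)$.

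We realize a program as a stationary MDP without adding a state coordinate. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ beyond $2$. For $B\ge1$, define the clipping map $\chi_B(v)=\chi(\|v\|/B)\,v$, and put $\eta=1/(8nB)$ and $o_t=(t+1)e_{j_t}$. For $s$ near $o_t$, use the coordinates
$$y=\frac{s-o_t}{(t+1)\eta},\qquad \alpha=\frac{a-\theta s}{t+1},\qquad z=\chi_B(y,\alpha),$$
and define
$$f(s,a)=o_{t+1}+(t+2)\eta\,\chi_B(F_t(z)),\qquad r(s,a)=\gamma^{-t}R_t(z).$$
At the last step, take $f=0$. Multiply both maps by a smooth bump in $s$ that equals $1$ within distance $1/4$ of $o_t$ and $0$ beyond $1/3$. Set $f=0$ and $r=0$ elsewhere, and start at $o_0$.

These balls are disjoint and avoid the origin. Since $\|\chi_B\|\le2B$, we have $\|s_t-o_t\|\le1/4$ for $t<n$, whatever actions are played. The construction has three properties.

- **(P1)** Any episode can be simulated from one evaluation of each pair $(F_t,R_t)$, at a point $z$ known to the learner.
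- **(P2)** Under $\pi_x$, we have $\alpha_t=\Delta(e_{j_t}+\eta y_t)$. On a compact set of $x$, clipping is inactive for large $B$. So the run and its return converge in $C^2$ to the ideal ones as $B\to\infty$. If the program is linear, then for every $B$ the central run evaluates only at $z=0$, and $\nabla J(\theta)$ equals the ideal gradient.
- **(P3)** The MDP is $L$-regular for some $L$. For $B=1$ and a linear program, the chain rule shows that $L$ can be taken to be $\gamma^{-n}$ times a polynomial in $n$, $\|\theta\|$ and the largest norm of the $F_t$ and $R_t$.

**Lemma A.1.** *Consider a random MDP with gradient $G=\nabla J(\theta)\sim\mathcal N(0,I_p)$. Suppose it is $L$-regular with $\|G\|\ge1/L$, except with probability $\nu$. Suppose also that for every learner, possibly given extra observations, the posterior of $G$ is Gaussian with covariance $\Sigma\preceq I$ and $\mathbb E\operatorname{tr}\Sigma\ge v$. Then*
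$$p\,\mathcal R_k(H,L)\ge v-p\sqrt{3\nu}-\nu .$$

*Proof.* Let $A$ be the good event, $\mathbb E'$ the posterior expectation, $X=G-\mathbb E'G$ and $\omega=\mathbb E'1_A$. By Cauchy–Schwarz and $\Sigma\preceq I$,
$$\|\mathbb E'[X1_A]\|^2=\|\mathbb E'[X(1_A-\omega)]\|^2\le\omega(1-\omega).$$
Minimizing over $\widehat g$ gives $\mathbb E'[\|\widehat g-G\|^21_A]\ge\mathbb E'[\|X\|^21_A]-(1-\omega)$. Since $\mathbb E\|X\|^4\le3p^2$, we obtain
$$\mathbb E[\|\widehat g-G\|^21_A]\ge v-p\sqrt{3\nu}-\nu .$$
The left side is at most $\mathbb E\|G\|^2=p$ times the learner's worst-case relative error. ∎

**Lemma A.2.** *Let $c_1=1/(16p^3)$ and $c_2=c_1/(3\sqrt m)$. There are at most $Cmp\log(2p)$ linear maps $M_\ell:\mathbb R^{d\times m}\to\mathbb R^m$ of norm at most $1$ such that each map $Z_{\ell j}\Delta=(M_\ell\Delta,\Delta e_j)$ has rank $\min\{m+d,p\}$, and the following hold.*

*(a) For every subspace $U$ with $\dim U\le m$, some $\ell$ satisfies $\|M_\ell\Delta\|\ge c_1\|\Delta\|$ on $U$.*

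*(b) For every $k$ and every subspace $S$ with $\dim S>\max\{k,m(k-m)\}$, some pair $(\ell,j)$ satisfies $\|Z_{\ell j}\Delta\|\ge c_2\|\Delta\|$ on a $(k+1)$-dimensional subspace of $S$.*

*Proof.* **Part (a).** We may assume $\dim U=m$. Let $M$ be an $m\times p$ standard Gaussian matrix. The distance of each row of $M|_U$ from the span of the other rows is distributed as $|\mathcal N(0,1)|$. With probability at least $3/4$, all these distances exceed $1/(4m)$, and then $\sigma_{\min}(M|_U)\ge1/(4m^{3/2})$. With probability at least $3/4$, we also have $\|M\|_F\le2\sqrt{mp}$. So $M/\|M\|_F$ is bounded below by $2c_1$ on $U$ with probability at least $1/2$.

The isometries $\mathbb R^m\to\mathbb R^p$ have a $c_1$-net in operator norm of size at most $(3/c_1)^{mp}$. Take $\lfloor mp\log_2(3/c_1)\rfloor+1$ independent normalized matrices. With positive probability, every net point is served by one of them, and (a) follows by approximation. The rank condition holds almost surely.

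**Part (b).** If $k<m$, apply (a) to any $(k+1)$-dimensional subspace of $S$. Now let $k\ge m$.

For some $j$, the map $\Delta\mapsto\Delta e_j$ on $S$ has at least $k-m+1$ singular values of size at least $m^{-1/2}$. Otherwise, each $j$ would give a subspace of codimension $k-m$ in $S$ whose nonzero elements satisfy $\|\Delta e_j\|^2<\|\Delta\|^2/m$. Since $\dim S>m(k-m)$, these subspaces would share a nonzero $\Delta$. This contradicts $\sum_j\|\Delta e_j\|^2=\|\Delta\|^2$.

For this $j$, let $U'$ be spanned by the top $k-m+1$ right singular vectors and $U$ by the next $m$. Choose $\ell$ for $U$ by (a). For $\Delta=u'+u\in U'\oplus U$,
$$\|\Delta e_j\|\ge\|u'\|/\sqrt m,\qquad\|M_\ell\Delta\|\ge c_1\|u\|-\|u'\| .$$
Therefore $\|\Delta\|\le\|u'\|+\|u\|\le(3\sqrt m/c_1)\|Z_{\ell j}\Delta\|$. ∎

### A.4 Proof of Theorem 3.1, part 2

We may assume $N(k)<p$.

**Step 1: The program.** For each $\ell$, we use two passes over the columns $j=1,\dots,m$. The first pass discards the old memory and accumulates $M_\ell(\alpha e_j^\top)$, with zero reward. In the ideal run it ends with $y=M_\ell\Delta$. The second pass keeps the memory and earns $\rho_{\ell j}\cdot(y,\alpha)$ at column $j$.

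The length is at most $H_0$. We realize the program with $B=1$. The dynamics are fixed, and only $\rho=(\rho_{\ell j})$ is unknown.

**Step 2: The prior.** Let $Z$ be the stacked map $(Z_{\ell j})_{\ell,j}$. Then $\|Z\Delta\|\ge\|\Delta\|$, and $\nabla J(\theta)=Z^\top\rho$ by (P2). Let $\Pi$ be the orthogonal projection on $\ker Z^\top$. With $G$ and $\xi$ independent standard Gaussians, set
$$\rho=Z(Z^\top Z)^{-1}G+\tau\,\Pi\xi .$$
Then $\nabla J(\theta)=G$.

**Step 3: The posterior.** By (P1), the learner observes exactly the numbers $w\cdot\rho$ for $w\in W=\prod_{\ell,j}W_{\ell j}$. Here $W_{\ell j}$ is the span of its $k$ evaluation points at step $(\ell,j)$. Write $w=Z\Delta_w+\Pi w$, so that
$$w\cdot\rho=\langle\Delta_w,G\rangle+\tau\,\Pi w\cdot\xi .$$
The quadratic forms $\|\Delta_w\|^2$ and $\|\Pi w\|^2$ have a positive definite sum, so some basis $(w_i)$ of $W$ diagonalizes both. The corresponding measurements are independent under the prior. Hence the posterior covariance $\Sigma$ of $G$ satisfies
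$$p-\operatorname{tr}\Sigma=\sum_i\frac{\|\Delta_{w_i}\|^2}{\|\Delta_{w_i}\|^2+\tau^2\|\Pi w_i\|^2}.\tag{3}$$
At most $p$ terms are nonzero, because the $\Delta_{w_i}$ are orthogonal.

**Step 4: At most $N(k)$ terms are large.** Let $I=\{i:\|\Pi w_i\|<c_2\|\Delta_{w_i}\|\}$ and $S=\operatorname{span}\{\Delta_{w_i}:i\in I\}$. By orthogonality, $\dim S=|I|$, and every nonzero $\Delta\in S$ satisfies
$$\operatorname{dist}(Z\Delta,W)<c_2\|\Delta\| .$$
Suppose that $|I|>N(k)$, and take the pair $(\ell,j)$ and the subspace given by Lemma A.2(b). Since $\dim W_{\ell j}\le k$, this subspace contains a nonzero $\Delta$ with $Z_{\ell j}\Delta\perp W_{\ell j}$. Then $\operatorname{dist}(Z\Delta,W)\ge\|Z_{\ell j}\Delta\|\ge c_2\|\Delta\|$, a contradiction.

**Step 5: Conclusion.** For every learner and every transcript, (3) now gives
$$\operatorname{tr}\Sigma\ge p-N(k)-\frac{p}{(\tau c_2)^2}.$$
Take $\tau^2=2/(\zeta c_2^2)$ with $\zeta\le1$. We have $\mathbb E\|\rho\|^2\le p+\tau^2H_0(m+d)$ and $\mathbb P(\|G\|<1/L)\le1/L$. By (P3) and Markov's inequality, some $L=\gamma^{-H_0}\operatorname{poly}(p,\|\theta\|,1/\zeta)$ makes $\sqrt{3\nu}+\nu\le\zeta/2$. Lemma A.1 completes the proof. ∎

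### A.5 Proof of Corollary 3.2

For $k\ge m+d$, apply Corollary 4.3 to the whole parameter space and clip as in Section A.2. Now let $k<m+d$, which implies $k\le p$, and put $K=\operatorname{span}(\Delta_i)$. As $h\to0$, clipped finite differences of returns recover $P_K\nabla J(\theta)$. This gives the upper bound $1-k/p$.

For the lower bound, use the program and prior of Section A.4. Let $W^0=\prod_{\ell,j}Z_{\ell j}K$ and $S=\{\Delta:Z\Delta\in W^0\}\supseteq K$. Applying Lemma A.2(a) inside $\{\Delta\in S:\Delta e_1=0\}$ gives
$$k\ge\max_\ell\dim Z_{\ell1}S=\min\{\dim S,\ m+\dim Se_1\}.$$
Almost surely, $m+\dim Se_1\ge m+\min\{k,d\}>k$. Hence $S=K$. As $\tau\to\infty$, the sum (3) for $W^0$ therefore tends to $\dim S=k$. Fix $\tau$ so that its expectation is at most $k+\zeta$.

Now let $B\to\infty$. By (P2), the evaluation points divided by $h$ converge to $Z_{\ell j}\Delta_i$, uniformly in $h\in(0,1]$. For each $(\ell,j)$, these $k$ limits are almost surely linearly independent, because $Z_{\ell j}$ has rank at least $k$. Thus $W\to W^0$.

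Since $\rho$ is a nondegenerate Gaussian vector, $\Sigma$ is continuous on subspaces $W$ of a fixed dimension. Bounded convergence gives $\mathbb E\operatorname{tr}\Sigma\ge p-k-2\zeta$ for one large $B$ and all $h$. Apply Lemma A.1 to the restricted learners, and let $L\to\infty$ and then $\zeta\to0$. ∎

### A.6 Proof of Theorem 3.1, part 3

We may assume $k<m+d$.

**Step 1: The program.** Use $m$ steps, with $j_t=t+1$ and $B=1$. Let $G$ and the $m\times(m+d)$ matrices $F_t$ be standard Gaussian. Let $\lambda_1,\dots,\lambda_{m-1}\sim\mathcal N(0,\tau^2I_m)$ and $\lambda_0=\lambda_m=0$. All these variables are independent. Set
$$R_t(z)=(\lambda_t,Ge_{t+1})\cdot z-\lambda_{t+1}\cdot F_tz .$$
The ideal return telescopes to $\langle G,\Delta\rangle$.

**Step 2: The observations.** By Gram–Schmidt, we may give the learner the values of $(F_t,R_t)$ at adaptively chosen orthonormal vectors $w_{t,1},\dots,w_{t,k}$ whose span contains its evaluation points. Conditionally on $(G,\lambda)$ and the past, each $\xi_{t,i}=F_tw_{t,i}$ is standard Gaussian. So the $\xi_{t,i}$ are independent, and their law does not depend on the learner. The posterior of $(G,\lambda)$ is the prior conditioned on the $mk$ linear measurements
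$$(\lambda_t,Ge_{t+1})\cdot w_{t,i}-\lambda_{t+1}\cdot\xi_{t,i}.$$

**Step 3: Most measurements are masked.** Write the measurements with $t\le m-2$ and $i\le\min\{k,m\}$ as $\mathsf A\lambda+\mathsf BG$. Then $\|\mathsf B\|\le1$. The matrix $\mathsf A$ is block bidiagonal, and its off-diagonal blocks have norm at most $1$. Its diagonal blocks have rows $-\xi_{t,i}$, so they almost surely have full row rank.

Forward substitution gives a right inverse of $\mathsf A$ with norm at most some $Y<\infty$ that depends only on $\xi$. Hence $\mathsf A\mathsf A^\top\succeq Y^{-2}I$. Conditioning on these measurements leaves $G$ with covariance at least $(1+Y^2/\tau^2)^{-1}I$.

Each remaining measurement makes a rank-one reduction of a covariance that is at most $I$, so it lowers the trace by at most $1$. Therefore
$$\mathbb E\operatorname{tr}\Sigma\ge p\,\mathbb E\big[(1+Y^2/\tau^2)^{-1}\big]-\big(mk-(m-1)\min\{k,m\}\big).$$
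The last term equals $k$ for $k\le m$, and $m(k+1-m)$ otherwise. Apply Lemma A.1, and let $L\to\infty$ and then $\tau\to\infty$. ∎

### A.7 Proof of Theorem 5.1

**Upper bound.** Start at $0$. At each iterate, use one central rollout and $m+d$ acquisition rollouts. By Corollary 4.3, a small enough $h$ makes all of the first $\lfloor8T_*\rfloor+1$ estimates accurate to $\epsilon/4$, with probability at least $2/3$.

If $\|\widehat g\|\le3\epsilon/4$, stop. Otherwise, move a distance $\epsilon/(2\beta)$ along $\widehat g$. The directional derivative is at least $\epsilon/2$, so $J$ increases by at least $\epsilon^2/(8\beta)$. Making $\lfloor8T_*\rfloor+1$ such moves would keep the iterates in $\mathcal B$ and gain more than $D$. The method therefore stops earlier, at an $\epsilon$-stationary point.

**Lower bound, Step 1: A chain.** Let $n=\max\{d,m-1\}$ and $T\le\min\{m,d\}$. We take disjoint blocks $b_1,\dots,b_T\in\mathbb R^n$ of $x$. If $d\ge m$, then $b_i$ is column $i$. Otherwise, $b_i$ consists of the first $m-1$ entries of row $i$.

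Draw independent $u_i\sim\mathcal N(0,I_n/n)$, and call them *admissible* if all $\|u_i\|\in[1/2,2]$. Put $\varphi(b)=b/\sqrt{1+\|b\|^2}$ and $l_i=u_i\cdot\varphi(b_i)$. Let $\psi$ be smooth and nondecreasing, equal to $0$ up to $1/16$ and to $1$ from $1/8$ on. With the convention $\psi(l_0)=1$, define
$$J_0(x)=\sum_{i=1}^T\Big(\psi(l_{i-1})(2+l_i)-\tfrac12\|b_i\|^2\Big).$$
For admissible $u$, we have $\sup J_0-J_0(0)\le4T$. The Hessian is block tridiagonal with bounded blocks, so its norm is at most an absolute constant $\beta_0\ge1$.

**Step 2: If $l_T\le1/16$, the gradient is large.** Take the first $i$ with $l_i<1/8$. Then
$$\nabla_{b_i}J_0=\omega\,D\varphi(b_i)u_i-b_i\qquad\text{for some }\omega\in[1,\,1+4\|\psi'\|_\infty].$$
This vector can vanish only if $\omega u_i=(1+\|b_i\|^2)^{3/2}b_i$. That would force $\|b_i\|>1/3$ and $l_i\ge1/(2\sqrt{10})>1/8$.

The norm of the vector depends continuously on $\omega$ and the Gram matrix of $(u_i,b_i)$, and it exceeds $1$ when $\|b_i\|$ is large. By compactness over the set $l_i\le1/8$, it is at least an absolute constant $c_0\in(0,1]$.

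**Step 3: The MDP.** Put $w=4\beta_0\epsilon/(c_0\beta)$, $A=2\epsilon w/c_0$ and $T=\lfloor D/(5A)\rfloor$. Then $cT_*\le T\le T_*$. The function $AJ_0(x/w)$ has Hessian norm at most $\beta/2$ and gap at most $4D/5$. Its gradient has norm at least $2\epsilon$ wherever $l_T(x/w)\le1/16$.

A program with $\theta=0$ and at most $md$ steps computes this function in $T$ stages. The last memory coordinate holds a gate $v$, which is replaced by the constant $1$ in stage 1. If $d\ge m$, stage $i$ reads its block in one step. Otherwise, it first copies the block into the other $m-1$ memory coordinates. Let $b$ be the block divided by $w$, and $z_i=\varphi(b)$. The stage earns
$$A\big(v(2+u_i\cdot z_i)-\tfrac12\|b\|^2\big)$$
and writes $\psi(u_i\cdot z_i)$ to the gate.

The convergence in (P2) is uniform over the compact set of admissible $u$. So for one large $B$ and $L$, all admissible MDPs belong to the class, and $\|\nabla J(x)\|>\epsilon$ whenever $x\in\mathcal B$ and $l_T(x/w)\le1/16$.

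**Step 4: The gates open one at a time.** Let $q=\lfloor n/1024\rfloor$, and suppose the learner uses $qT-1$ episodes. Treat its output $x$ as one more episode, in which $z_T=\varphi(b_T(x)/w)$. Split the episodes into $T$ epochs of length $q$.

Consider a modified interaction in which, during epoch $e$, every stage $i\ge e$ writes $0$ to the gate. It agrees with the true interaction until $u_i\cdot z_i>1/16$ for some $i\ge e$. Clipping preserves a zero gate. Hence, in the modified interaction, nothing observed before epoch $i$ depends on $u_i$.

For $i>e$, the vector $z_i$ is independent of $u_i$ and has norm at most $1$. So $u_i\cdot z_i>1/16$ has probability at most $e^{-cn}$ in each episode.

During epoch $e$, the learner sees $u_e$ only through $q$ adaptive linear measurements. The projection of $\sqrt n\,u_e$ on their span has norm dominated by that of a standard Gaussian vector in $\mathbb R^q$. Since $\sqrt q\le\sqrt n/32$, this norm exceeds $\sqrt n/16$ with probability at most $e^{-cn}$.

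We take a union bound over episodes and stages, and include the failure of admissibility. Except with probability $Cn^3e^{-cn}$, the MDP is in the class, the two interactions agree, and the output is not $\epsilon$-stationary. Since $n\ge T_*\ge C$, this exceptional probability is below $1/4$. The learner therefore succeeds with probability less than $2/3$ on some MDP in the class. At least $qT\ge c(m+d)T_*$ episodes are needed. ∎
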